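# Sharp dimension thresholds for quadratic approximation in relative error-based variable selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hao, Lin and Zhao (2016) compute the adaptive Lasso for the least product relative error (LPRE) criterion by replacing the criterion with its quadratic approximation at the unpenalized estimator. We ask how many covariates $p$ this replacement tolerates with $n$ observations. We allow non-Gaussian, correlated covariates and heteroscedastic errors. We assume moments of all orders, a well-conditioned design, $p\le n^{1-c}$, at most $n^{1/2-c}$ active covariates with sufficiently large coefficients, and suitable tuning. The approximation then adds an explicit bias of order at most $(p/n)^2$, so the oracle property holds if $p=o(n^{3/4})$. With a bounded number of active covariates, $k$ successive approximations give the oracle property if $p=o(n^{1-1/(4\cdot3^{k-1})})$. These conditions are also necessary for every such design with an active intercept, provided the error is independent of the covariates and an explicit function of its moments is nonzero. In that setting the LPRE is exceptional among smooth, even, strongly convex losses of at most exponential growth. Each of them, except least squares and the LPRE for a power of the response, has an error law under which the threshold is only $n^{1-2^{-k}}$.

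*Keywords:* Adaptive lasso; Diverging number; Least squares approximation; Oracle property; Relative error

## 1. Introduction

Positive responses are often described by the multiplicative regression model

$$Y_i=\exp(X_i^\top\beta)\,\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$

where $X_i$ is a $p$-vector of covariates and $\varepsilon_i>0$ is an unobserved error. A prediction error can be measured relative to the response or relative to the prediction. Chen et al. (2010) added these two relative errors, and Chen et al. (2016) multiplied them to obtain the smooth and convex LPRE criterion. Hao et al. (2016) combined the LPRE with the adaptive Lasso of Zou (2006). They studied the oracle property of the minimizer when $p^4/n\to0$ and the number of active covariates is $O(n^{1/6})$.

Their algorithm, however, minimizes a different function. It expands the LPRE to second order at the unpenalized estimator and applies the alternating direction method of multipliers (ADMM) to the penalized quadratic. This is the least squares approximation of Wang and Leng (2007), who showed that it is asymptotically harmless for fixed $p$. Leng and Li (2010) gave sufficient conditions for diverging $p$. There is reason to expect trouble once $p$ reaches $n^{1/2}$, because the point of expansion typically has a bias of order $p/n$; see Huber (1973), Portnoy (1988) and Lin et al. (2024). For general unpenalized Z-estimators, Lin et al. (2024) showed that the jackknife moves this barrier to about $n^{2/3}$.

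In the present paper we determine when the computed estimator has the oracle property. Throughout, we assume the moment, eigenvalue, sparsity, signal and tuning conditions (C1)–(C5) of the Appendix. First, the bias caused by the approximation is $O\{(p/n)^2\}$, and we find its leading term. Thus $p^4/n^3\to0$ suffices, with no Gaussian or independence assumption. Second, this condition is necessary for every admissible design with an active intercept, if the error is independent of the covariates and a certain moment constant is nonzero. Third, with boundedly many active covariates, each repetition of the approximation cubes the order of the bias. In the same setting, the sharp exponents are therefore $3/4,\ 11/12,\ 35/36,\dots$. Fourth, every other smooth, even, strongly convex loss of at most exponential growth has the exponents $1/2,\ 3/4,\ 7/8,\dots$ for some error law, unless it is quadratic or a rescaled LPRE loss.

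The reason is that the LPRE score $\psi(t)=\exp(t)-\exp(-t)$ satisfies $\psi''=\psi$. The condition that identifies $\beta$ therefore also centres the leading error of the approximation. In fixed dimension, the role of $E\psi''$ in one-step estimation is known (Jurečková and Sen, 1990), as is the gain from iterating (Robinson, 1988). Our proofs use the leave-one-out method of El Karoui et al. (2013) and El Karoui (2018), which we carry to the order $(p/n)^2$ without assuming independent covariates.

Section 2 contains the results for one approximation, and Section 3 those for several. Section 4 treats other criteria and Section 5 gives examples. Section 6 concludes. The conditions and all proofs are in the Appendix.

## 2. Methodology and main results

Let $(X_i,\varepsilon_i)$ be independent copies of $(X,\varepsilon)$, whose law may depend on $n$. Let $\beta_0$ be the true parameter, $\mathcal A$ its support, $s=|\mathcal A|$ and $\kappa=p/n$. A subscript $\mathcal A$ denotes a subvector or principal submatrix, and $\|\cdot\|$ is the Euclidean or operator norm. Put

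$$u=\varepsilon-1/\varepsilon,\qquad w=\varepsilon+1/\varepsilon,\qquad \xi=\frac1n\sum_{i=1}^n u_iX_i,$$

$$\Sigma=E(XX^\top),\qquad D=E(wXX^\top),\qquad V=E(u^2XX^\top).$$

The criterion is

$$LPRE_n(\beta)=\frac1n\sum_{i=1}^n\rho(\log Y_i-X_i^\top\beta),\qquad \rho(t)=\exp(t)+\exp(-t)-2 .$$

Let $\tilde\beta$ be its minimizer and $\tilde D$ its Hessian at $\tilde\beta$. The penalty is $P_n(\beta)=\lambda\sum_j\omega_j|\beta_j|$, where $\omega_j=|\tilde\beta_j|^{-\gamma}$ and $\gamma>0$ is fixed. The exact penalized estimator $\hat\beta^*$ minimizes $LPRE_n+P_n$. Run to convergence with these weights, the algorithm of Hao et al. (2016, Section 3.1) returns instead

$$\hat\beta^{(1)}=\arg\min_\beta\Big\{\tfrac12(\beta-\tilde\beta)^\top\tilde D(\beta-\tilde\beta)+P_n(\beta)\Big\}. \tag{2}$$

An estimator $\hat\beta$ has the *oracle property* if its support is $\mathcal A$ with probability tending to one and, for every sequence of deterministic unit vectors $a\in\mathbb R^s$,

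$$\frac{\sqrt n\,a^\top(\hat\beta_{\mathcal A}-\beta_{0\mathcal A})}{(a^\top D_{\mathcal A}^{-1}V_{\mathcal A}D_{\mathcal A}^{-1}a)^{1/2}}\to N(0,1)\quad\text{in distribution}.$$

Conditions (C1)–(C3) require $E(u\mid X)=0$, moments of all orders, and eigenvalues bounded away from zero. Condition (C4) requires $p\le n^{1-c}$ and $s\le n^{1/2-c}$ for some $c>0$. Condition (C5) concerns $\lambda$ and the smallest nonzero coefficient. The following routine result shows that any failure found below is caused by the approximation.

**Proposition 1.** *Under Conditions* (C1)–(C5), *$\hat\beta^*$ has the oracle property.*

To describe the bias of (2), define

$$h=X^\top D^{-1}X/n,\qquad \nu=X^\top D^{-1}VD^{-1}X/n,\qquad m=-D^{-1}E(uwhX),$$

$$b=E\Big[X\Big\{2uwh\nu-\tfrac12u^3h^2+(w\nu-u^2h)X^\top m\Big\}\Big],\qquad \mu_1=D_{\mathcal A}^{-1}b_{\mathcal A}. \tag{3}$$

**Theorem 1** (*Bias and Oracle Property*). *Suppose Conditions* (C1)–(C5) *hold.*

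(a) *Selection: the support of $\hat\beta^{(1)}$ is $\mathcal A$ with probability tending to one.*

(b) *Expansion: $\|\mu_1\|=O(\kappa^2)$ and, for deterministic unit vectors $a$,*

$$a^\top(\hat\beta^{(1)}_{\mathcal A}-\beta_{0\mathcal A})=a^\top D_{\mathcal A}^{-1}\xi_{\mathcal A}+a^\top\mu_1+o_p(n^{-1/2}+\kappa^2). \tag{4}$$

*In particular, $\hat\beta^{(1)}$ has the oracle property if $p^4/n^3\to0$.*

(c) *Symmetric errors: if $\varepsilon$ and $1/\varepsilon$ have the same conditional law given $X$, and $s\kappa^2\le n^{-c}$, then $\hat\beta^{(1)}$ has the oracle property with no further restriction on $p$.*

For the converse we use Condition (C6): the error has a fixed law and is independent of $X$, and the first covariate is an active intercept. Put

$$\ell=X^\top\Sigma^{-1}X/n,\qquad \tau=\frac{4E(u^2)E(uw)-E(w)E(u^3)}{2\{E(w)\}^4}.$$

**Theorem 2** (*Sharp Threshold*). *Suppose Conditions* (C1)–(C4) *and* (C6) *hold and $\tau\ne0$. Then*

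$$\mu_1=\tau\,\Sigma_{\mathcal A}^{-1}E(\ell^2X_{\mathcal A}),\qquad \|\mu_1\|\asymp\kappa^2. \tag{5}$$

(a) *Under* (C5), *$\hat\beta^{(1)}$ has the oracle property if and only if $p^4/n^3\to0$.*

(b) *Suppose that $s$ is bounded, the nonzero coefficients are bounded away from zero, and $\tau\beta_{01}<0$. If $p^4/n^3\not\to0$, then no choice of $\lambda\ge0$, even a data-driven one, gives $\hat\beta^{(1)}$ the oracle property.*

**Remark.** By (5), the bias is $\tau$ times the coefficient vector in the regression of the squared leverage $\ell^2$ on the active covariates. The sign condition in (b) prevents shrinkage from cancelling this bias by accident. It can be arranged by changing the unit of $Y$.

## 3. Computation

### 3.1. Repeating the approximation

For $k\ge1$, let $\hat\beta^{(k+1)}$ minimize the sum of $P_n$ and the second-order Taylor polynomial of $LPRE_n$ at $\hat\beta^{(k)}$. This is a proximal Newton iteration (Lee et al., 2014), and each pass can use the same ADMM routine. Define

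$$N_k=2\cdot3^{k-1},\qquad \mu_{k+1}=\tfrac13D_{\mathcal A}^{-1}E\{wX_{\mathcal A}(X_{\mathcal A}^\top\mu_k)^3\}.$$

**Theorem 3** (*Number of Passes*). *Suppose Conditions* (C1)–(C5) *hold, $s$ is bounded and $k$ is fixed.*

(a) *The support of $\hat\beta^{(k)}$ is $\mathcal A$ with probability tending to one, $\|\mu_k\|=O(\kappa^{N_k})$, and*

$$\hat\beta^{(k)}_{\mathcal A}-\beta_{0\mathcal A}=D_{\mathcal A}^{-1}\xi_{\mathcal A}+\mu_k+o_p(n^{-1/2}+\kappa^{N_k}). \tag{6}$$

*Hence $\hat\beta^{(k)}$ has the oracle property if*

$$p=o\big(n^{1-1/(4\cdot3^{k-1})}\big). \tag{7}$$

(b) *If also* (C6) *holds and $\tau\neq0$, then $\|\mu_k\|\asymp\kappa^{N_k}$, and* (7) *is necessary for the oracle property.*

In the setting of (b) with $p\asymp n^t$ and $t<1$, the number of passes needed is thus the least $k\geq1$ with $3^{k-1}>1/\{4(1-t)\}$.

### 3.2. Choice of tuning parameter

Suppose the nonzero coefficients are bounded away from zero. If $s$ is bounded and $p=O(n^{3/4})$, then (C5) holds with $\gamma=1$ and $\lambda=n^{-5/8}$. Over the whole range allowed by (C4), it holds with $\lambda=1/n$ and a sufficiently large fixed $\gamma$. In both cases $c$ may have to be decreased.

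## 4. Comparison with other criteria

Replace $\rho$ by any even function whose derivative $\psi$ is three times continuously differentiable and satisfies, for positive constants $c$ and $C$,

$$\psi'(t)\ge c,\qquad |\psi^{(j)}(t)|\le C\exp(C|t|),\quad j=0,1,2,3. \tag{8}$$

Put $u=\psi(\log\varepsilon)$ and $w=\psi'(\log\varepsilon)$. The estimators, the matrices $D$ and $V$, and the oracle property are then defined as before.

**Theorem 4** (*Characterization of the LPRE*). *Let $\rho$ be even and satisfy* (8).

(a) *Suppose Conditions* (C1)–(C6) *hold, with $\kappa^2$ replaced by $\kappa$ in* (C5). *Let $s$ be bounded, let $k$ be fixed, and assume $E\psi''(\log\varepsilon)\ne0$. Then $\hat\beta^{(k)}$ has the oracle property if and only if $p=o(n^{1-2^{-k}})$.*

(b) *There is a two-point error law with $E\psi(\log\varepsilon)=0$ and $E\psi''(\log\varepsilon)\neq0$, unless $\rho(t)-\rho(0)$ is a multiple of $t^2$ or of $\cosh(rt)-1$ for some $r>0$. For these exceptions no such law exists.*

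The first exception is least squares for $\log Y$, for which the approximation is exact. The second is the LPRE for $Y^r$.

## 5. Examples

*Inverse Gaussian errors.* Let $Z$ be inverse Gaussian with mean 1 and variance $t>0$, and let $\varepsilon=(1+t)^{1/2}Z$. We have $EZ^{-j}=EZ^{j+1}$, $EZ^2=1+t$, $EZ^3=1+3t+3t^2$ and $EZ^4=1+6t+15t^2+15t^3$. Hence $Eu=0$ and

$$4E(u^2)E(uw)-E(w)E(u^3)=-\frac{2t^3(4+8t+3t^2+t^3)}{(1+t)^2}<0.$$

Thus $\tau\ne0$ throughout this family.

*Gaussian covariates.* In the setting of Theorem 2(a), let the covariates other than the intercept be jointly Gaussian and centred. Then $n\ell-1$ has a $\chi^2_{p-1}$ distribution, and $\mu_1$ is supported on the intercept. If $p/n^{3/4}\to K<\infty$, then

$$\sqrt n(\hat\beta^{(1)}_1-\beta_{01})\to N\big(\tau K^2,\ E(u^2)/\{E(w)\}^2\big).$$

*Squared relative errors.* The sum of the squares of the two relative errors corresponds to $\rho(t)=2\cosh 2t-4\cosh t+2$. This loss satisfies (8) and is not an exception in Theorem 4(b). For some error laws, its one-pass threshold is therefore $n^{1/2}$.

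## 6. Concluding remarks

Under our conditions the quadratic approximation selects the right model even beyond the threshold, so an unpenalized refit on the selected covariates also restores the oracle property. The simulations of Hao et al. (2016) use symmetric log errors and $p$ of order $n^{1/4}$, a setting in which the bias is negligible.

We have not treated $p$ proportional to $n$, errors with few moments, or repeated passes with growing $s$. Nor have we shown that the Bayesian information criterion selects an admissible $\lambda$. For asymmetric errors with $\tau=0$, the sufficient conditions remain valid, but we do not identify the sharp threshold.

## Appendix

The constants $c\in(0,1/2)$ and $K_q$ below do not depend on $n$. Put $d=\min_{j\in\mathcal A}|\beta_{0j}|$, $\eta=n^{-1/2}+\kappa$ and $\zeta=(s/n)^{1/2}+\kappa^2$.

- **(C1)** $E(u\mid X)=0$.
- **(C2)** For every $q\ge1$, $E(\varepsilon^q+\varepsilon^{-q})\le K_q$, and $E|a^\top X|^q\le K_q$ for all unit vectors $a$.
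- **(C3)** The smallest eigenvalues of $\Sigma$ and $V$ are at least $c$.
- **(C4)** $p\le n^{1-c}$ and $1\le s\le n^{1/2-c}$.
- **(C5)** $\lambda$ is deterministic, $d\ge n^c(\eta+\zeta)$, $\lambda\ge n^c\eta^\gamma\zeta$ and $\lambda(ns)^{1/2}d^{-\gamma}\to0$.
- **(C6)** $\varepsilon$ is independent of $X$ and its law does not depend on $n$. The first component of $X$ equals one, and $1\in\mathcal A$.

It follows that the eigenvalues of $\Sigma$, $D$ and $V$ are bounded away from zero and infinity. Lyapunov's theorem then shows that $D_{\mathcal A}^{-1}\xi_{\mathcal A}$ has the normal limit required in the oracle property.

**Notation.** An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-M})$ for every $M$. Following Erdős et al. (2013), we write $Z\prec a_n$, or $Z=O_\prec(a_n)$, if $\|Z\|\le n^\alpha a_n$ w.o.p. for every $\alpha>0$. All such bounds are uniform in the indices $i,j$ and in the deterministic unit vector $a$. They therefore pass to maxima over $i,j$. By (C4), $Z\prec\kappa^ta_n$ with $t>0$ implies $Z=o_p(a_n)$.

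We use two standard inequalities. For martingale differences and $q\ge2$, the inequality of Burkholder (1973) gives

$$\Big\|\sum Z_i\Big\|_{L^q}\le C_q\Big(\sum\|Z_i\|_{L^q}^2\Big)^{1/2}.$$

For independent centred symmetric $p\times p$ matrices with $\|Z_i\|\le R$ and $\|\sum EZ_i^2\|\le\sigma^2$, Tropp (2012) gives

$$P\Big(\Big\|\sum Z_i\Big\|\ge t\Big)\le2p\exp\{-t^2/(2\sigma^2+2Rt/3)\}.$$

Write $e_i=\log\varepsilon_i$ and $\psi=\rho'$. Let $\phi_i=\phi(X_i,e_i)$ be scalars whose moments of each order are bounded uniformly in $n$. The following facts will be used repeatedly.

- **(F1)** If $\|Z\|_{L^q}=O(n^\alpha a_n)$ for all $q$ and $\alpha$, then $Z\prec a_n$. The converse holds if, for a fixed $C$, $a_n\ge n^{-C}$ and every $L^q$ norm of $Z$ is $O(n^C)$. In particular, $X_i\prec p^{1/2}$, and $\sup_{|v|\le1}|\psi^{(j)}(e_i-v)|\prec1$ for $j\le3$.
- **(F2)** If $g\prec a_n$ and $g$ is independent of $X_i$, then $X_i^\top g\prec a_n$.
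- **(F3)** $n^{-1}\sum(\phi_i-E\phi_i)\prec n^{-1/2}$. Hence $a^\top\xi\prec n^{-1/2}$, $\xi\prec\kappa^{1/2}$ and $\xi_{\mathcal A}\prec(s/n)^{1/2}$.
- **(F4)** $n^{-1}\sum\phi_iX_iX_i^\top-E(\phi XX^\top)\prec\kappa^{1/2}$.
- **(F5)** For arbitrary random scalars with $\max_i|c_i|\prec a_n$, both $n^{-1}\sum c_iX_i$ and $n^{-1}\sum c_iX_iX_i^\top$ are $O_\prec(a_n)$.

Facts (F1)–(F3) follow from (C2) and the inequalities of Markov, Hölder and Burkholder. For (F4), discard the summands with $|\phi_i|\|X_i\|^2>n^\alpha p$. W.o.p. none is discarded, and the mean changes by less than any power of $1/n$. Hölder's inequality gives $\|E(\phi^2\|X\|^2XX^\top)\|=O(p)$, so the matrix inequality applies. Fact (F5) follows from (F4) with $\phi=1$ and the Cauchy–Schwarz inequality.

For $\delta\in\mathbb R^p$, define

$$L(\delta)=\frac1n\sum_i\rho(e_i-X_i^\top\delta),\qquad D_n(\delta)=\nabla^2L(\delta),\qquad T(\delta)=\frac1n\sum_iX_if(e_i,X_i^\top\delta),$$

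where $f(e,v)=\psi(e-v)+v\psi'(e-v)-\psi(e)$. Then $D_n(\delta)\delta-\nabla L(\delta)=\xi+T(\delta)$. Up to a constant, the quadratic approximation of $L$ at $\delta$ is therefore

$$\theta\mapsto\tfrac12\theta^\top D_n(\delta)\theta-\{\xi+T(\delta)\}^\top\theta. \tag{A.1}$$

Note that $f(e,0)=0$ and $\partial_vf=-v\psi''(e-v)$. For the LPRE, $\psi''(e-v)=u\cosh v-w\sinh v$, so for $|v|\le1$,

$$f(e,v)=-\tfrac12uv^2+\tfrac13wv^3-\tfrac18uv^4+O(w|v|^5). \tag{A.2}$$

Put $\tilde\delta=\tilde\beta-\beta_0$ and $v_i=X_i^\top\tilde\delta$, so that $\tilde D=D_n(\tilde\delta)$. A subscript $(i)$ means that observation $i$ is omitted while the factor $1/n$ is kept. When a minimizer is not unique, we take the one of least norm. Inverses that fail to exist may be defined arbitrarily, since this occurs only on negligible events.

Lemmas 1 and 2 hold for every loss satisfying (8).

**Lemma 1.** *Under* (C1)–(C4), *the quantities $\tilde\delta$, $\max_i|v_i|$ and $\tilde D-D$ are $O_\prec(\kappa^{1/2})$. The quantities $T(\tilde\delta)$ and $\tilde\delta-D^{-1}\xi$ are $O_\prec(\kappa)$, and $\|\tilde\delta\|_\infty\prec\eta$. Moreover, $\Delta_i=\tilde\delta-\tilde\delta_{(i)}$ satisfies $\Delta_i\prec p^{1/2}/n$ and*

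$$\Delta_i=n^{-1}\psi(e_i-v_i)\tilde D_{(i)}^{-1}X_i+O_\prec(\kappa/n). \tag{A.3}$$

**Proof.** By (F4) and $\psi'\ge c$, w.o.p. the functions $L$ and $L_{(i)}$ are strongly convex on all of $\mathbb R^p$, with a fixed modulus. Hence $\|\delta-\delta'\|\le C\|\nabla L(\delta)-\nabla L(\delta')\|$ for all $\delta,\delta'$, and likewise for $L_{(i)}$.

Since $\nabla L(0)=-\xi$, we get $\tilde\delta\prec\kappa^{1/2}$, and similarly $\tilde\delta_{(i)}\prec\kappa^{1/2}$. By (F2), $X_i^\top\tilde\delta_{(i)}\prec\kappa^{1/2}$. Therefore

$$\nabla L(\tilde\delta_{(i)})=-n^{-1}\psi(e_i-X_i^\top\tilde\delta_{(i)})X_i\prec p^{1/2}/n.$$

This gives $\Delta_i\prec p^{1/2}/n$ and $\max_j|X_j^\top\Delta_i|\prec\kappa$, and hence $v_i\prec\kappa^{1/2}$.

The bounds on $\tilde D-D$ and $T(\tilde\delta)$ now follow from (F4) and (F5). The identity $\tilde D\tilde\delta=\xi+T(\tilde\delta)$ gives the bound on $\tilde\delta-D^{-1}\xi$. Together with (F3), this yields $\|\tilde\delta\|_\infty\prec\eta$.

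Let $\check\Delta$ be the first term on the right of (A.3). For $j\ne i$, the vector $\tilde D_{(i)}^{-1}X_j$ is independent of $X_i$, so $X_j^\top\check\Delta\prec p^{1/2}/n$ by (F2). Taylor's formula and (F5) give

$$\nabla L_{(i)}(\tilde\delta_{(i)}+\check\Delta)=n^{-1}\psi(e_i-v_i)X_i+O_\prec(p/n^2)=\nabla L_{(i)}(\tilde\delta)+O_\prec(\kappa/n).$$

Strong convexity of $L_{(i)}$ yields (A.3). ∎

**Lemma 2.** *Assume* (C1)–(C5). *Let $H$ be a random symmetric matrix whose eigenvalues lie w.o.p. in a fixed compact subset of $(0,\infty)$. Let $g$ satisfy $\|g_{\mathcal A}\|+\|g\|_\infty\prec\zeta$, and let $\theta$ minimize $\frac12\theta^\top H\theta-g^\top\theta+P_n(\beta_0+\theta)$. Then $\theta\prec\zeta$. W.o.p., $\beta_0+\theta$ has support $\mathcal A$ and*

$$\|\theta_{\mathcal A}-H_{\mathcal A}^{-1}g_{\mathcal A}\|\le C\lambda s^{1/2}d^{-\gamma}=o(n^{-1/2}).$$

**Proof.** We verify the Karush–Kuhn–Tucker (KKT) conditions in the usual way. By Lemma 1 and (C5), $\omega_j\le(2/d)^\gamma$ on $\mathcal A$ w.o.p., and $1/\omega_j\prec\eta^\gamma$ off $\mathcal A$. Take $\theta$ to be zero off $\mathcal A$, and set

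$$\theta_{\mathcal A}=H_{\mathcal A}^{-1}\big\{g_{\mathcal A}-\lambda(\omega_j\operatorname{sgn}\beta_{0j})_{j\in\mathcal A}\big\}.$$

This vector satisfies the stated bounds. Since $d\ge n^c\zeta$, the signs of $\beta_0+\theta$ and $\beta_0$ agree w.o.p. For $j\notin\mathcal A$, we have $|g_j-(H\theta)_j|/\omega_j\prec\zeta\eta^\gamma$, so this ratio is below $\lambda$ w.o.p. The KKT conditions hold, and the minimizer is unique by strict convexity. ∎

The next lemma is the main step, and it is specific to the LPRE. Put $r_n=\kappa^{5/2}+\kappa n^{-1/2}$.

**Lemma 3.** *Under* (C1)–(C4), *$\|b\|=O(\kappa^2)$ and $\{\tilde D-D_n(0)\}a\prec\kappa$. There is a deterministic vector $\bar b$ such that*

$$a^\top\{T(\tilde\delta)-\bar b\}\prec\kappa n^{-1/2},\qquad \bar b-b\prec r_n.$$

*If $\varepsilon$ and $1/\varepsilon$ have the same conditional law given $X$, one can take $\bar b=0$.*

**Proof.** Replacing $X$ by $D^{-1/2}X$, we may assume $D=I$. Every $L^q$ norm of $h$ and of $\nu$ is $O(\kappa)$. Applying Hölder's inequality to $a^\top m$ and then to $a^\top b$ gives $\|m\|=O(\kappa)$ and $\|b\|=O(\kappa^2)$. Each bound proved below for the full sample also applies to a sample of size $n-1$.

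*Step 1: derivatives.* For $|v|\le1$, both $\psi'(e-v)-\psi'(e)$ and $\partial_vf(e,v)$ equal $-uv+O(wv^2)$. Write $T_a=a^\top T$. By Lemma 1 and (F5), both $\{\tilde D-D_n(0)\}a$ and $\nabla T_a(\tilde\delta)$ equal

$$-M_a\tilde\delta+O_\prec(\kappa),\qquad\text{where } M_a=\frac1n\sum_i(a^\top X_i)u_iX_iX_i^\top .$$

By (C1), $EM_a=0$, so $M_a\prec\kappa^{1/2}$ by (F4). Thus both vectors are $O_\prec(\kappa)$.

*Step 2: concentration.* Let $\bar T=T(\tilde\delta)\,1\{\|T(\tilde\delta)\|\le1\}$ and $\bar b=E\bar T$. Define $\bar T_{(i)}$ in the same way without observation $i$. By Lemma 1, the truncations have no effect w.o.p.

On the segment from $\tilde\delta_{(i)}$ to $\tilde\delta$, the Hessian of $T_{a,(i)}$ is $O_\prec(1)$ by (F5). Hence

$$a^\top(\bar T-\bar T_{(i)})=n^{-1}(a^\top X_i)f(e_i,v_i)+\nabla T_{a,(i)}(\tilde\delta_{(i)})^\top\Delta_i+O_\prec(p/n^2).$$

The first and last terms are $O_\prec(\kappa/n)$. The gradient in the middle term is $O_\prec(\kappa)$ by Step 1, and it is independent of observation $i$. By (A.3) and (F2), this term is also $O_\prec(\kappa/n)$.

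Let $E_i$ denote expectation given the first $i$ observations. Then

$$a^\top(\bar T-\bar b)=\sum_i(E_i-E_{i-1})\,a^\top(\bar T-\bar T_{(i)}).$$

Burkholder's inequality and (F1) give $a^\top(\bar T-\bar b)\prec\kappa n^{-1/2}$.

Changing the signs of all the $e_i$ changes the signs of $\tilde\delta$ and $\bar T$. Thus $\bar b=0$ in the symmetric case.

*Step 3: second-order expansion of $\tilde\delta$.* Put $U_i=X_i^\top\tilde\delta_{(i)}1\{\|\tilde\delta_{(i)}\|\le1\}$. Then $U_i\prec\kappa^{1/2}$ and $v_i=U_i+O_\prec(\kappa)$, so

$$f(e_i,v_i)=-\tfrac12u_iU_i^2+O_\prec(\kappa^{3/2}).$$

The variable $U_i$ depends only on $X_i$ and the other observations. By (C1), $E(a^\top X_i\,u_iU_i^2)=0$, and (F1) gives $\bar b\prec\kappa^{3/2}$. Applying Step 2 to each of the $p$ coordinates, we obtain $T(\tilde\delta)\prec\kappa^{3/2}$.

Next, by (A.2) and (F5),

$$\{\tilde D-D_n(0)\}\tilde\delta=-\frac1n\sum_iu_iv_i^2X_i+O_\prec(\kappa^{3/2})=2T(\tilde\delta)+O_\prec(\kappa^{3/2}).$$

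Since $\tilde D\tilde\delta=\xi+T(\tilde\delta)$, it follows that $D_n(0)\tilde\delta=\xi+O_\prec(\kappa^{3/2})$. By (F4),

$$\tilde\delta=\xi-\{D_n(0)-I\}\xi+O_\prec(\kappa^{3/2}). \tag{A.4}$$

*Step 4: expansion of one summand.* Consider observation 1, and drop its index from $X,e,u,w,h,\nu,v$ and $U$. For $j\ge2$, put $z_j=u_jX^\top X_j$ and $G_j=w_jX_jX_j^\top-I$. Define

$$A=\frac1n\sum_{j\ge2}z_j,\qquad B=\frac1{n^2}\sum_{j,l\ge2}X^\top G_jX_lu_l .$$

Apply (A.4) to the other $n-1$ observations. Replacing the factor $1/(n-1)$ by $1/n$ costs $O_\prec(\kappa^{1/2}/n)$. By (F2),

$$A\prec\kappa^{1/2},\qquad B\prec\kappa,\qquad U=A-B+O_\prec(\kappa^{3/2}). \tag{A.5}$$

Step 1 and (F3) give $a^\top(\tilde D_{(1)}-I)a\prec\kappa+n^{-1/2}$. This bound is uniform in $a$, and $X$ is independent of $\tilde D_{(1)}$, so it also holds for $a=X/\|X\|$. Since $\tilde D_{(1)}^{-1}=I-(\tilde D_{(1)}-I)+O_\prec(\kappa)$,

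$$n^{-1}X^\top\tilde D_{(1)}^{-1}X=h+O_\prec(\kappa^2+\kappa n^{-1/2}).$$

Also $\psi(e-v)=u-wU+O_\prec(\kappa)$. Multiplying (A.3) by $X^\top$ therefore gives

$$v=U+hu-hwU+O_\prec(\kappa^2+\kappa n^{-1/2}).$$

Up to errors $O_\prec(r_n)$, we thus have

$$v^2=U^2+2huU+h^2u^2-2hwU^2,\qquad v^3=U^3+3huU^2,\qquad v^4=U^4.$$

Insert these into (A.2), and use (A.5) in every term except $uU^2$ and $uU^4$. The result is

$$\begin{aligned}f(e,v)={}&-u\big(\tfrac12U^2+\tfrac18U^4\big)-u^2h(A-B)-\tfrac12u^3h^2\\&+2uwhA^2+\tfrac13wA^3-wA^2B+O_\prec(r_n).\end{aligned} \tag{A.6}$$

*Step 5: the mean.* The same expansion holds for each observation. The displayed terms in (A.6) have polynomially bounded moments, and $\bar T$ is bounded. By (F1), $a^\top\bar b$ equals the expectation of $a^\top X$ times these terms, up to $O_\prec(r_n)$. The first term contributes zero, by (C1).

Let $E'$ denote expectation over observations $2,\dots,n$. Under $E'$, each of $z_j$, $G_j$ and $X_ju_j$ is centred. Hence

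$$E'A=0,\qquad E'A^2=\tfrac{n-1}n\,\nu,\qquad E'B=-\tfrac{n-1}n\,X^\top m,\qquad E'A^3=O(\|X\|^3/n^2).$$

It remains to compute

$$E'(A^2B)=n^{-4}\sum_{i,i',j,l\ge2}E'(z_iz_{i'}X^\top G_jX_lu_l).$$

A summand vanishes unless each of its indices occurs at least twice. There are three cases.

- The pattern $i=i'\ne j=l$ contributes $-(n-1)(n-2)n^{-2}\,\nu X^\top m$.
- Each of the other two pairings contributes $(n-1)(n-2)n^{-4}X^\top E'(z_2G_2)VX$. This is $O(\|X\|^3/n^2)$, because $\|E'(z_2G_2)\|=O(\|X\|)$ by (C2).
- The terms with four equal indices contribute $O(\|X\|^3p/n^3)$.

After multiplication by $(a^\top X)w$, the error terms have expectation $O(p^{3/2}/n^2)=O(r_n)$. Replacing $(n-1)/n$ and $(n-2)/n$ by one costs $O(\kappa^2/n)$. Therefore

$$a^\top\bar b=E\Big[a^\top X\Big\{-u^2hX^\top m-\tfrac12u^3h^2+2uwh\nu+w\nu X^\top m\Big\}\Big]+O_\prec(r_n).$$

The expectation is $a^\top b$. The bound is uniform in $a$, which completes the proof. ∎

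**Proof of Proposition 1.** Let $\theta$ minimize $L(\theta)+P_n(\beta_0+\theta)$ over vectors supported on $\mathcal A$. W.o.p. the $\mathcal A$-block of $\nabla L(\theta)$ has norm at most $\lambda\|\omega_{\mathcal A}\|=o(n^{-1/2})$. By strong convexity, $\theta$ is within $o(n^{-1/2})$ of the unpenalized minimizer on $\mathcal A$. Lemma 1, applied to $X_{\mathcal A}$, shows that the latter is $D_{\mathcal A}^{-1}\xi_{\mathcal A}+O_\prec(s/n)$, and $s/n\le n^{-1/2-c}$.

In particular, $\theta\prec(s/n)^{1/2}$ and $\max_i|X_i^\top\theta|\prec s n^{-1/2}\le n^{-c}$. Hence $\|\nabla L(\theta)\|_\infty\prec(s/n)^{1/2}\le\zeta$. As in Lemma 2, the KKT conditions hold off $\mathcal A$, and no coefficient in $\mathcal A$ vanishes. Thus $\hat\beta^*=\beta_0+\theta$ w.o.p., and the result follows. ∎

**Proof of Theorem 1.** By (A.1), problem (2) has the form in Lemma 2 with $H=\tilde D$ and $g=\xi+T(\tilde\delta)$. Lemma 3 and (F3) give $\|g_{\mathcal A}\|+\|g\|_\infty\prec\zeta$. Lemma 2 then proves (a) and gives

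$$\hat\beta^{(1)}_{\mathcal A}-\beta_{0\mathcal A}=\tilde D_{\mathcal A}^{-1}g_{\mathcal A}+o_p(n^{-1/2})$$

in norm. With $a'=D_{\mathcal A}^{-1}a$,

$$a^\top\tilde D_{\mathcal A}^{-1}g_{\mathcal A}=a'^\top g_{\mathcal A}-\{(\tilde D_{\mathcal A}-D_{\mathcal A})a'\}^\top\tilde D_{\mathcal A}^{-1}g_{\mathcal A}. \tag{A.7}$$

By Lemma 3, the first term is $a'^\top(\xi_{\mathcal A}+b_{\mathcal A})+O_\prec(r_n)$.

By Lemma 3 and (F3), $(\tilde D_{\mathcal A}-D_{\mathcal A})a'\prec(s/n)^{1/2}+\kappa$. The second term of (A.7) is therefore $O_\prec\{s/n+\kappa(s/n)^{1/2}+\kappa^3\}$. Condition (C4) gives

$$s/n\le n^{-1/2-c},\qquad \kappa(s/n)^{1/2}\le n^{-c/2}(\kappa^2+n^{-1/2}).$$

This proves (4). Since $\sqrt n\,\kappa^2=(p^4/n^3)^{1/2}$, part (b) follows.

In the symmetric case $\bar b=0$. The first term of (A.7) is then $a'^\top\xi_{\mathcal A}+o_p(n^{-1/2})$, and $g_{\mathcal A}\prec(s/n)^{1/2}$. The second term is $O_\prec\{s/n+\kappa(s/n)^{1/2}\}$, which is $o_p(n^{-1/2})$ when $s\kappa^2\le n^{-c}$. This proves (c). ∎

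**Proof of Theorem 2.** Under (C6), $h=\ell/E(w)$ and $\nu=\ell E(u^2)/\{E(w)\}^2$. Thus $E(w\nu-u^2h\mid X)=0$, and (3) reduces to $b=\tau E(w)E(\ell^2X)$. Since $D=E(w)\Sigma$, this gives the formula in (5). The intercept coordinate satisfies

$$|b_1|=|\tau|E(w)E(\ell^2)\ge|\tau|E(w)\kappa^2,$$

because $E\ell=\kappa$. Hence $\|\mu_1\|\asymp\kappa^2$.

Sufficiency in (a) is part of Theorem 1. If $p^4/n^3\not\to0$, pass to a subsequence on which $\sqrt n\,\kappa^2$ is bounded away from zero, and take $a=\mu_1/\|\mu_1\|$. By (4), the standardized contrast equals $Z_n+t_n\{1+o_p(1)\}$, where $Z_n\to N(0,1)$ and $t_n$ is deterministic with $\liminf t_n>0$. It cannot converge to $N(0,1)$.

For (b), take $\tau>0$ and $\beta_{01}<0$; the other case is symmetric. Suppose the oracle property holds, and put $\theta=\hat\beta^{(1)}-\beta_0$. Since $s$ is bounded, $\sqrt n(\tilde D\theta)_1$ is asymptotically centred normal with variance $E(u^2)$. It is therefore positive with probability tending to $1/2$.

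On the other hand, the estimated intercept is negative with probability tending to one. Its KKT equation and Lemma 3 then give

$$(\tilde D\theta)_1=g_1+\lambda\omega_1\ge\xi_1+b_1+o_p(n^{-1/2}+\kappa^2).$$

Along the subsequence above, the probability that the right side is positive has lower limit greater than $1/2$. This is a contradiction. ∎

**Proof of Theorem 3.** Put $\theta_k=\hat\beta^{(k)}-\beta_0$. We show by induction that $\hat\beta^{(k)}$ has support $\mathcal A$ w.o.p., that $\theta_k\prec\zeta$, that $\|\mu_k\|=O(\kappa^{N_k})$, and that (6) holds. The case $k=1$ follows from Theorem 1 and Lemma 2.

Assume these claims for $k$. Since $s$ is bounded, $\max_i|X_i^\top\theta_k|\prec\zeta$. Hence $D_n(\theta_k)-D\prec\kappa^{1/2}+\zeta$ and $T(\theta_k)\prec\zeta^2$. By (A.1), Lemma 2 applies to the next pass. It gives the first two claims for $k+1$, and

$$\theta_{k+1,\mathcal A}=\{D_{\mathcal A}+o_p(1)\}^{-1}\{\xi_{\mathcal A}+T_{\mathcal A}(\theta_k)\}+o_p(n^{-1/2}). \tag{A.8}$$

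Let $t_n=n^{-1/2}+\kappa^{N_k}$, so that $\theta_k=O_p(t_n)$. By (A.2), $T_{\mathcal A}(\theta_k)$ is the sum of a quadratic form in $\theta_{k,\mathcal A}$, a cubic form, and a remainder $O_p(t_n^4)$. The coefficients of these forms are boundedly many sample averages.

The coefficients of the quadratic form are centred by (C1), so that form is $O_p(n^{-1/2}t_n^2)$. In the cubic form, replace the coefficients by their means and $\theta_{k,\mathcal A}$ by $\mu_k$. By (6), this costs $O_p(n^{-1/2}t_n^2)+o_p(t_n^3)$. Therefore

$$T_{\mathcal A}(\theta_k)=D_{\mathcal A}\mu_{k+1}+o_p(n^{-1/2}+\kappa^{3N_k}).$$

Clearly $\|\mu_{k+1}\|\le C\|\mu_k\|^3$, so (A.8) completes the induction. Condition (7) is equivalent to $\sqrt n\,\kappa^{N_k}\to0$, which proves (a).

For (b), $w\ge2$ and Jensen's inequality give

$$\mu_k^\top D_{\mathcal A}\mu_{k+1}=\tfrac13E\{w(X_{\mathcal A}^\top\mu_k)^4\}\ge\tfrac23(\mu_k^\top\Sigma_{\mathcal A}\mu_k)^2 .$$

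Thus $\|\mu_{k+1}\|\asymp\|\mu_k\|^3$, and (5) gives $\|\mu_k\|\asymp\kappa^{N_k}$. Necessity follows as in Theorem 2(a), with $a=\mu_k/\|\mu_k\|$. ∎

**Proof of Theorem 4.** (a) Now $\zeta=(s/n)^{1/2}+\kappa$. Lemma 1 gives $T(\tilde\delta)\prec\kappa$, so Lemma 2 applies to the first pass. We have $f(e_i,v_i)=-\frac12\psi''(e_i)v_i^2+O_\prec(\kappa^{3/2})$. For $j\in\mathcal A$, let $x_j$ be the $j$th component of $X$. By (F4) and Lemma 1,

$$T_j(\tilde\delta)=-\tfrac12\xi^\top Q_j\xi+O_\prec(\kappa^{3/2}),\qquad Q_j=D^{-1}E\{x_j\psi''(e)XX^\top\}D^{-1}.$$

Here $\|Q_j\|=O(1)$, and $E(\xi^\top Q_j\xi)=E\{x_j\psi''(e)\nu\}$. Separating diagonal and off-diagonal terms shows that $\operatorname{var}(\xi^\top Q_j\xi)=O(p^2/n^3+p/n^2)=o(1/n)$. Hence (6) holds for $k=1$, with exponent $1$ in place of $N_1$ and with

$$\mu_1=-\tfrac12D_{\mathcal A}^{-1}E\{\psi''(e)\nu X_{\mathcal A}\}.$$

The intercept coordinate of $D_{\mathcal A}\mu_1$ is $-\frac12\kappa\,E\{\psi''(e)\}E(u^2)/\{E(w)\}^2$. Thus $\|\mu_1\|\asymp\kappa$.

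The derivation of (A.8) is unchanged. Suppose (6) holds for $k$ with exponent $2^{k-1}$, and put $t_n=n^{-1/2}+\kappa^{2^{k-1}}$. Then $T_{\mathcal A}(\theta_k)$ is a quadratic form plus $O_p(t_n^3)$. Replacing its coefficients by their means and $\theta_{k,\mathcal A}$ by $\mu_k$ costs $O_p(n^{-1/2}t_n)+o_p(t_n^2)$. So (6) holds for $k+1$, with exponent $2^k$ and

$$\mu_{k+1}=-\tfrac12E\{\psi''(e)\}\,D_{\mathcal A}^{-1}E\{X_{\mathcal A}(X_{\mathcal A}^\top\mu_k)^2\}.$$

The intercept coordinate of the last expectation is $\mu_k^\top\Sigma_{\mathcal A}\mu_k$. Hence $\|\mu_{k+1}\|\asymp\|\mu_k\|^2$, and $\|\mu_k\|\asymp\kappa^{2^{k-1}}$ for every $k$. As before, the oracle property is equivalent to $\sqrt n\,\kappa^{2^{k-1}}\to0$, that is, to $p=o(n^{1-2^{-k}})$.

(b) The function $\psi$ is odd and strictly increasing. For $t_1>0>t_2$, exactly one law of $e$ on $\{t_1,t_2\}$ has $E\psi(e)=0$. Under it, $E\psi''(e)=0$ if and only if

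$$\psi''(t_1)/\psi(t_1)=\psi''(t_2)/\psi(t_2).$$

If this holds for all such pairs, then $\psi''=K\psi$ for a constant $K$. The odd solutions are multiples of $t$, $\sinh(rt)$ or $\sin(rt)$, and the last is excluded by $\psi'>0$. Conversely, if $\psi''=K\psi$, then $E\psi(e)=0$ implies $E\psi''(e)=0$. ∎

## References

Burkholder, D.L., 1973. Distribution function inequalities for martingales. Ann. Probab. 1, 19–42.

Chen, K., Guo, S., Lin, Y., Ying, Z., 2010. Least absolute relative error estimation. J. Amer. Statist. Assoc. 105, 1104–1112.

Chen, K., Lin, Y., Wang, Z., Ying, Z., 2016. Least product relative error estimation. J. Multivariate Anal. 144, 91–98.

El Karoui, N., 2018. On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. Probab. Theory Related Fields 170, 95–175.

El Karoui, N., Bean, D., Bickel, P.J., Lim, C., Yu, B., 2013. On robust regression with high-dimensional predictors. Proc. Natl. Acad. Sci. USA 110, 14557–14562.

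Erdős, L., Knowles, A., Yau, H.-T., 2013. Averaging fluctuations in resolvents of random band matrices. Ann. Henri Poincaré 14, 1837–1926.

Hao, M., Lin, Y., Zhao, X., 2016. A relative error-based approach for variable selection. Comput. Statist. Data Anal. 103, 250–262.

Huber, P.J., 1973. Robust regression: asymptotics, conjectures and Monte Carlo. Ann. Statist. 1, 799–821.

Jurečková, J., Sen, P.K., 1990. Effect of the initial estimator on the asymptotic behavior of one-step M-estimator. Ann. Inst. Statist. Math. 42, 345–357.

Lee, J.D., Sun, Y., Saunders, M.A., 2014. Proximal Newton-type methods for minimizing composite functions. SIAM J. Optim. 24, 1420–1443.

Leng, C., Li, B., 2010. Least squares approximation with a diverging number of parameters. Statist. Probab. Lett. 80, 254–261.

Lin, L., Su, F., Mou, W., Ding, P., Wainwright, M.J., 2024. When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

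Portnoy, S., 1988. Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. Ann. Statist. 16, 356–366.

Robinson, P.M., 1988. The stochastic difference between econometric statistics. Econometrica 56, 531–548.

Tropp, J.A., 2012. User-friendly tail bounds for sums of random matrices. Found. Comput. Math. 12, 389–434.

Wang, H., Leng, C., 2007. Unified LASSO estimation by least squares approximation. J. Amer. Statist. Assoc. 102, 1039–1048.

Zou, H., 2006. The adaptive lasso and its oracle properties. J. Amer. Statist. Assoc. 101, 1418–1429.
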